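# How far from optimal is ℓ₀-cut pursuit? Tight bounds for the merge-resplit variant on weighted graphs and pixel grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case approximation ratio of ℓ₀-cut pursuit, the greedy algorithm of Landrieu and Obozinski for minimal partition problems, with a squared loss on $n$ nodes. With node and edge weights, its forward and simple merge variants have unbounded ratio on five nodes, even if every binary cut is globally optimal. With optimal cuts, its merge-resplit variant has ratio $\Theta(n)$. On four-neighbor pixel grids with uniform weights, the first two variants still have ratio $\Omega(n^{1/6})$, whereas the merge-resplit variant, with its original alternating scheme and 2-means initialization, has ratio $\Theta(\log n)$. Using optimal cuts, or restarting the scheme $O(\log n)$ times, reduces this last ratio to a (large) absolute constant.

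**Key words.** cut pursuit, Potts model, Mumford-Shah, greedy algorithm, approximation ratio, swap move

**AMS subject classifications.** 68W25, 90C27, 90C59, 68U10

## 1. Introduction

Penalizing the total length of discontinuities is a classical way to approximate a signal by a piecewise constant function [10]. On a graph, the ℓ₀-cut pursuit algorithm of Landrieu and Obozinski [8] addresses this problem without quantizing the values or fixing the number of regions. It splits regions by binary graph cuts and has three variants. The first, ℓ₀-CPf, only splits. The second, ℓ₀-CPm, also merges adjacent regions. The third, ℓ₀-CPs, merges and resplits them.

The guarantee given in [8] is convergence to a local minimum. Its conclusion raises the question of approximation guarantees, and proposes as a prerequisite to understand when the alternating scheme used for splitting finds a globally optimal binary cut.

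We answer this question for the squared loss. Optimal binary cuts turn out to be neither sufficient nor necessary for a constant ratio. Table 1 summarizes the results.

| Variant and splitting rule | General graphs, node and edge weights | Four-neighbor grids, uniform weights |
|---|---|---|
| ℓ₀-CPf or ℓ₀-CPm, any rule | unbounded for $n=5$ (Prop. 2) | $\Omega(n^{1/6})$ (Prop. 4) |
| ℓ₀-CPs, single start as in [8] | $\Omega(n)$ and $O(n\log N)$ (Props. 3, 8) | $\Theta(\log n)$ (Props. 6, 10) |
| ℓ₀-CPs, multistart or exact | $\Theta(n)$ (Props. 3, 8) | $O(1)$ (Prop. 10) |

*Table 1: Worst-case ratio of the returned energy to the minimum. Here $N$ is the sum of the node weights, each at least 1. The three splitting rules are defined in Section 1.2.2. The lower bounds on grids hold for infinite families of square images.*

All lower bounds are attained by actual runs from the standard initialization with a single region.

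### 1.1. Notations

Let $G=(V,E,w)$ be a connected undirected graph with $n$ nodes and positive edge weights. For disjoint sets $A,B$, let $w(A,B)$ be the weight of the edges joining them. Each node has an observation $y_i\in\mathbb R$ and a mass $\mu_i\ge1$, and $N=\mu(V)$. We write $\bar y_A$ for the $\mu$-weighted mean of $y$ on $A$, and set $\mathrm{Var}(A)=\sum_{i\in A}\mu_i(y_i-\bar y_A)^2$. The *gain* of separating two disjoint nonempty sets is

$$g(A,B)=\mathrm{Var}(A\cup B)-\mathrm{Var}(A)-\mathrm{Var}(B)=\frac{\mu(A)\mu(B)}{\mu(A)+\mu(B)}(\bar y_A-\bar y_B)^2 .$$

We will use the two bounds

$$g(A,B)\ge\tfrac12\min\{\mu(A),\mu(B)\}(\bar y_A-\bar y_B)^2,\qquad g(A,B)\ge\mu(A)(\bar y_A-\bar y_{A\cup B})^2. \tag{1}$$

A *pixel grid* is a rectangular four-neighbor grid with unit masses and a common edge weight $\lambda>0$.

### 1.2. Problem and algorithms considered

#### 1.2.1. Problem formulation

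With the regularization strength absorbed in $w$, the objective is

$$Q(x)=f(x)+\Gamma(x),\qquad f(x)=\sum_{i\in V}\mu_i(x_i-y_i)^2,\qquad \Gamma(x)=\sum_{\{i,j\}\in E:\,x_i\ne x_j}w_{ij}.$$

Let $x^\star$ be a minimizer and $Q^\star=Q(x^\star)$. The algorithm maintains a partition $\Pi$ of $V$ into connected *regions*, initially $\{V\}$. It returns the vector $x_\Pi$ equal to $\bar y_A$ on each region $A$. Its *ratio* on an instance is $Q(x_\Pi)/Q^\star$.

#### 1.2.2. Forward step

To split a region $A$, one seeks $B\subset A$ and two *labels* $h,h'\in\mathbb R$ minimizing

$$\psi_A(B,h,h')=\sum_{i\in B}\mu_i(y_i-h)^2+\sum_{i\in A\setminus B}\mu_i(y_i-h')^2+w(B,A\setminus B).$$

The *alternating scheme* starts from a pair of labels. It minimizes in $B$ by a graph cut, resets the labels to the two means, and repeats until there is no progress or one side is empty. We consider three splitting rules.

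- **Single start.** Start from the means of an optimal 2-means partition of $A$, that is, a minimizer of $\psi_A$ with $w=0$. This is the rule of [8, Appendix E.2.1].
- **Multistart.** Also start from each pair $(\bar y_A\pm2^j\sigma,\ \bar y_A)$, where $\sigma^2=\mathrm{Var}(A)/\mu(A)$ and $j$ is an integer with $-1\le j\le\frac12\log_2N$. Keep the best result.
- **Exact.** Return a global minimizer of $\psi_A$.

If the value returned is below $\mathrm{Var}(A)$, then $A$ is replaced by the connected components of $B$ and of $A\setminus B$. Otherwise $A$ is marked *saturated*. In particular, regions on which $y$ is constant are never split.

#### 1.2.3. Backward steps

Each iteration applies the forward step to all unmarked regions. It then does the following, depending on the variant.

- ℓ₀-CPf does nothing more.
- ℓ₀-CPm merges adjacent regions $A,B$ with $w(A,B)>g(A,B)$, until no such pair remains.
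- ℓ₀-CPs makes a pass over the pairs of adjacent regions. For a pair $A,B$, it minimizes $C\mapsto\psi_{A\cup B}(C,\bar y_A,\bar y_B)$. If the minimum is strictly below the value at $C=A$, the pair is replaced by the connected components of the two new sides.

Newly created regions are unmarked, and the algorithm stops when an iteration ends with all regions marked. We follow the description of the steps in [8, Section 3.1], with the explicit convention that only strict improvements are accepted. Each accepted step lowers the sum of the variances and the boundary weight of $\Pi$, so the algorithm terminates. Our results do not depend on the order in which pairs are processed.

### 1.3. Related work

For a fixed finite set of labels, [1] prove that local minima for α-expansions are within a factor 2 of the optimal Potts energy. This approach is applied to ℓ₀-penalized estimation with quantized values in [5], and its local minima are analyzed further in [9]. We do not improve on the factor 2, which is achieved by a different algorithm. As noted in [8], the merge-resplit step resembles an α-β swap, for which [1] give no such bound. Variants of ℓ₀-cut pursuit have since been used as subroutines, for instance in [6], but we know of no earlier bound on its approximation ratio.

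Greedy splitting has a constant ratio for the minimum $k$-cut problem [11, 12], which has no fidelity term. Our bound on the fidelity uses the same double counting as the isolating cut argument of [2].

For partitions that no merge can improve, [7] use planarity and isoperimetry to bound the number of regions. We use both tools in Proposition 9, together with a local estimate in the spirit of the density bounds for Mumford-Shah minimizers [3]. Proposition 4 shows that stability under merges alone cannot give a constant ratio.

## 2. Lower bounds with globally optimal binary cuts

The examples of this section share one mechanism. Two heavy, strongly contrasted objects determine the labels of the first cut. A faint pattern lying halfway between these labels is then cut along all of its contours. These contours survive once the heavy objects have been split off.

### 2.1. Two-scale instances

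We call an instance *two-scale* if $V$ is the disjoint union of nonempty sets $H^+,H^-,T$ and, for some $M\ge20$:

- $y=\pm M$ on $H^\pm$, and $y_i\in\{-1,1\}$ on $T$;
- $\mu(H^\pm)\ge8M\mu(T)$, and no edge joins $H^+$ to $H^-$;
- the edges incident to any node have total weight at most $M$.

The last condition implies a *preference rule*. In any minimizer of $\psi_A(\cdot,h,h')$, a node whose squared distances to the two labels differ by more than $M$ takes the nearer label. Otherwise, switching that node would lower $\psi_A$.

**Proposition 1.** *In a two-scale instance:*

*(a) the unique optimal binary cut of $V$ separates the positive and negative values of $y$;*

*(b) if $y$ takes exactly two values on a region, at distance at least $M-1$, then the unique optimal binary cut of this region separates these values.*

*All three splitting rules return these cuts, and the cuts are accepted.*

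*Proof.* (a) Let $(B,h,h')$ minimize $\psi_V$. The cut by sign, with labels $\pm M$, costs at most $(M-1)^2\mu(T)+M\mu(T)\le M^2\mu(T)$. Since $\mu(H^\pm)\ge 8M\mu(T)$, each of $\pm M$ lies within $\sqrt{M/8}\le M/4$ of a label. We may thus assume $|h-M|\le M/4$ and $|h'+M|\le M/4$. The preference rule gives $H^+\subset B$ and $H^-\cap B=\varnothing$.

The labels are the means of the two sides, so
$$0\le M-h\le (M+1)\mu(T)/\mu(H^+)\le\tfrac14,$$
and likewise $0\le M+h'\le\frac14$. A node with $y_i=1$ therefore satisfies
$$(y_i-h')^2-(y_i-h)^2=(h-h')(2-h-h')\ge\tfrac74\left(2M-\tfrac12\right)>M,$$
and belongs to $B$. The case $y_i=-1$ is symmetric.

(b) Let the two values be taken on $A_1$ and $A_2$, and differ by $D\ge M-1$. Separating them costs $w(A_1,A_2)\le M\min\{\mu(A_1),\mu(A_2)\}$. At an optimum, each value is thus within $\sqrt M\le D/4$ of a label. Each node prefers that label by at least $D^2/2>M$, and so takes it.

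In both cases the trivial cut is not optimal, so the optimal cut is accepted. Both arguments also apply with $w=0$. The 2-means initialization is therefore already the unique global minimizer, and the alternating scheme stays there. The additional starts cannot improve on it. ∎

### 2.2. General weighted graphs

**Proposition 2.** *With any of the three splitting rules, the ratios of ℓ₀-CPf and ℓ₀-CPm are unbounded on five-node paths with node and edge weights.*

*Proof.* Let $W\ge19$ and $M=W+1$. Take the path $H^+,a,u,b,H^-$ with values $M,1,1,-1,-M$. Set $\mu_u=1$, $\mu_a=\mu_b=W$ and $\mu(H^\pm)=8M(2W+1)$. The edge $\{u,b\}$ has weight $W$, and the other edges have weight 1. This instance is two-scale.

By Proposition 1, the first iteration produces $\{H^+,a,u\},\{b,H^-\}$, and the second produces $\{H^+\},\{a,u\},\{b\},\{H^-\}$. No merge occurs at either stage. Indeed, adjacent regions have masses at least $W$ and means at distance at least 2, so their gain is at least $2W$ by (1), while their boundary weighs at most $W$.

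The output is $y$, of energy $W+2$. Changing its value at $u$ to $-1$ gives energy $4+3=7$. ∎

A merge-resplit step repairs this example. It fails when the saving is spread over many neighboring regions.

**Proposition 3.** *For every $n\ge4$ there is a star on $n$ nodes, with uniform edge weights and suitable masses, on which every variant has ratio at least $(n-1)/10$ under each splitting rule.*

*Proof.* The center $u$ has value 1 and mass 1. There are $n-3$ *light* leaves of value $-1$ and mass 1, and two leaves $H^\pm$ of values $\pm M$ and mass $8M(n-2)$, where $M=\max\{20,n\}$. All edges have weight $\frac12$. This instance is two-scale.

The first split produces $\{u,H^+\}$ and singletons. For ℓ₀-CPf and ℓ₀-CPm, the next split separates $u$ from $H^+$. No merge occurs, since all gains are at least 2.

For ℓ₀-CPs, we check that the region of $u$ always contains at most one leaf. All other regions are singletons, by connectedness.

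- *The region is $\{u,H^+\}$.* Its mean lies in $[M-\frac14,M]$. By the preference rule, a resplit with $H^-$ changes nothing, and a resplit with a light leaf $v$ produces $\{u,v\}$ and $\{H^+\}$. A forward step produces singletons.
- *The region is $\{u,v\}$, with $v$ light.* Its mean is 0, and a resplit with $H^\pm$ changes nothing. In a resplit with another light leaf, giving $u$ the label $-1$ costs at least 4. Giving it the label 0 costs 1, and each of the two leaves then costs 1 with label 0 or $\frac12$ with label $-1$. The result consists of singletons. A forward step also produces singletons, at cost $\frac12<\mathrm{Var}(\{u,v\})=2$.
- *The region is $\{u\}$.* Each resplit has current cost $\frac12$, and any other labeling costs at least 4.

Neither two-node region is ever marked saturated. The output is therefore $y$, of energy $(n-1)/2$. Changing its value at $u$ to $-1$ gives energy $4+1=5$. ∎

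**Remark.** Each heavy leaf can be replaced by a path of unit-mass nodes of the same value, joined by edges too heavy ever to be cut. The run is unchanged, and the total mass is quadratic in the size of the star. All variants thus have ratio $\Omega(\sqrt n)$ on edge-weighted trees with unit masses.

### 2.3. Pixel grids

**Proposition 4.** *For infinitely many $n$ there is an image on a square pixel grid with $n$ pixels on which ℓ₀-CPf and ℓ₀-CPm have ratio $\Omega(n^{1/6})$ under each splitting rule.*

*Proof.* Let $M\ge20$ be an integer and $\lambda=M/4$. The grid has side $s=20M^2(M+1)+1$, so that $n=\Theta(M^6)$.

Let $T$ be a central vertical band of width $q=M(M+1)+1$. Number its rows and columns from 0, and call *mesh* the union of those whose number is a multiple of $M+1$. The rest of $T$ consists of $20M^3$ square *cells* of side $M$. Let $H^-$ and $H^+$ be the parts of the grid to the left and right of $T$, with widths differing by at most one. Set $y=1$ on the mesh, $y=-1$ on the cells and $y=\pm M$ on $H^\pm$. Since $s\ge(16M+1)q+1$, this instance is two-scale.

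By Proposition 1, the first iteration produces $H^-$, the cells, and the union of $H^+$ with the mesh. The second separates $H^+$ from the mesh. By (1), no merge occurs at either stage:

- a cell and its neighbor have gain at least $2M^2$ and boundary weight $4M\lambda=M^2$;
- any other adjacent pair has gain at least $s(M-1)^2/2$ and boundary weight $sM/4$.

The output is $y$, of energy at least $20M^5$.

Now set the whole band to $-1$. The mesh has $O(M^4)$ pixels, and the remaining boundary weighs $2\lambda s=O(M^4)$. Hence $Q^\star=O(M^4)$, and the ratio is $\Omega(M)$. ∎

## 3. The fidelity of saturated regions

In the previous examples, all of the excess energy lies in the boundary term. We now show that the fidelity term is always well controlled. Define

$$\kappa=\begin{cases}4&\text{for the multistart and exact rules,}\\ 256\,(1+2\ln N)&\text{for the single start rule.}\end{cases}$$

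### 3.1. An upper bound

The alternating scheme begins with a global minimization in $B$, and never increases $\psi_A$. So if $A$ is marked saturated, every starting pair $(h,h')$ satisfies

$$\psi_A(B,h,h')\ge\mathrm{Var}(A)\qquad\text{for all }B\subset A. \tag{2}$$

For the exact rule, (2) holds for all pairs.

**Proposition 5.** *The output of every variant satisfies $f(x_\Pi)\le\kappa Q^\star$.*

*Proof.* For a saturated region $A$, let $F_A=\sum_{i\in A}\mu_i(y_i-x_i^\star)^2$, and let $P_A$ be the weight of the edges inside $A$ across which $x^\star$ jumps. It suffices to show that $\mathrm{Var}(A)\le\kappa(F_A+P_A)$. We may assume $\mathrm{Var}(A)>0$. The single start rule is treated in Appendix A.

For the other two rules, let $S$ range over the level sets of $x^\star$ in $A$, and put $d_S=\bar y_S-\bar y_A$. Then
$$\mathrm{Var}(A)=\sum_S\mathrm{Var}(S)+\sum_S\mu(S)d_S^2,\qquad \sum_S\mathrm{Var}(S)\le F_A .$$
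The terms $\mu(S)d_S^2$ with $|d_S|<\sigma/2$ sum to at most $\mathrm{Var}(A)/4$.

For any other $S$ we have $\sigma/2\le|d_S|\le\sigma\sqrt N$. One of the offsets $\tau=\pm2^j\sigma$ of the multistart rule thus satisfies $\frac12<\tau/d_S\le1$. Applying (2) to $(S,\bar y_A+\tau,\bar y_A)$ gives
$$w(S,A\setminus S)\ge\mu(S)(2\tau d_S-\tau^2)\ge\tfrac34\mu(S)d_S^2 .$$
Since $\sum_Sw(S,A\setminus S)=2P_A$, we obtain $\frac34\mathrm{Var}(A)\le F_A+\frac83P_A$, which proves the claim. ∎

### 3.2. The logarithm is necessary with a single start

The next image contains objects at logarithmically many scales, together with a fine texture that captures the 2-means initialization.

**Proposition 6.** *On any pixel grid with $4^k$ columns, $k\ge3$, and $\lambda=2$, there is an image on which every variant with the single start rule has ratio at least $(k-2)/512$.*

*Proof.* The image is constant on columns. Starting from the left, for $j=2,\dots,k-1$, place a band of $4^{k-j}$ columns of value $2^{j-5}$. Fill the remaining columns by repeating the values $-1,0,0,0$. The bands cover less than $1/12$ of the grid. The pixels of value $-1$, which we call *pits*, thus form a fraction $p\in[\frac{11}{48},\frac14]$.

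*Initialization.* An optimal 2-means partition is obtained by thresholding $y$, and maximizes the gain. Separating the pits gains at least $p(1-p)n>n/6$.

Any other threshold separates the union $S$ of the bands of index at least some $j$. Its fraction $q$ lies in $[4^{-j},\frac1{12}]$, and $q\bar y_S\le2^{-j-4}$. Since $y\ge-1$, its gain is at most
$$nq(\bar y_S+1)^2\le n\left(\tfrac1{16}+\tfrac1{\sqrt{12}}\right)^2<n/8 .$$
The initial labels are therefore $h'=-1$ and the mean $h\in(0,\frac1{48}]$ of the other pixels.

*First graph cut.* Compare any labeling with the constant labeling $h$. Moving a pit to $h'$ saves less than $1.1$, and moving any other pixel costs more than $0.9$. Divide each row into consecutive blocks of four pixels, each containing at most one pit. A block that is moved entirely has positive net cost. So does a block that is moved in part, since it contains a cut edge of weight 2. The constant labeling is thus the unique minimizer, and $V$ is marked saturated.

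*Energies.* Since $|\bar y_V|\le\frac14$, the output has energy
$$\mathrm{Var}(V)\ge n\left(p+(k-2)2^{-10}-\tfrac1{16}\right)\ge n(k-2)2^{-10}.$$
The image $\max\{y,0\}$ has energy at most $n/4+2(k-2)n/4^k\le n/2$. ∎

## 4. Guarantees for the merge-resplit variant

### 4.1. A local inequality

Let $x=x_\Pi$ be the output of ℓ₀-CPs. We call *pieces* the connected components of the intersections of a region of $\Pi$ with a level set of $x^\star$. Let $\Lambda$ be the total weight of the edges between distinct pieces, so that $\Gamma(x)\le\Lambda$.

On a piece $K$, the difference $x-x^\star$ is a constant $\delta_K$. For $i\in K$, define
$$\rho_K=8\delta_K^2,\qquad \eta_i=\mu_i(y_i-x_i)^2+\sum_{j:\ \{i,j\}\in E,\ x^\star_j\ne x^\star_i}w_{ij},\qquad \omega_i=\eta_i+\rho_K\mu_i .$$

**Proposition 7.** *We have $\omega(V)\le21\kappa Q^\star$. Moreover, for distinct pieces $K,L$ and every $S\subset K$,*

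$$w(S,L)\le w(S,K\setminus S)+\eta(S)+\max\{\rho_K,\rho_L\}\,\mu(S). \tag{3}$$

*Proof.* Since $(x_i-x_i^\star)^2\le2(x_i-y_i)^2+2(x_i^\star-y_i)^2$, we have
$$\omega(V)\le17f(x)+16f(x^\star)+2\Gamma(x^\star).$$
The first claim follows from Proposition 5 and $\kappa\ge4$.

For (3), we may assume that $K$ and $L$ are adjacent. If $x^\star$ differs on them, then $w(S,L)\le\eta(S)$. Otherwise they lie in distinct adjacent regions $A$ and $B$, and $\bar y_A-\bar y_B=\delta_K-\delta_L$.

The last pass of the algorithm changed nothing, because a change would have left an unmarked region. Moving $S$ from $A$ to $B$ therefore does not improve the resplit objective:
$$w(S,B)\le w(S,A\setminus S)+\sum_{i\in S}\mu_i\left[(y_i-\bar y_B)^2-(y_i-\bar y_A)^2\right].$$
The bracket is at most $(y_i-\bar y_A)^2+2(\delta_K-\delta_L)^2$, and $2(\delta_K-\delta_L)^2\le\max\{\rho_K,\rho_L\}$. Every edge from $S$ to $A\setminus K$ is a jump of $x^\star$, so it is counted in $\eta(S)$. Since $w(S,L)\le w(S,B)$, this proves (3). ∎

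### 4.2. General weighted graphs

**Proposition 8.** *On every instance, ℓ₀-CPs returns $Q(x)\le21\kappa n\,Q^\star$. With the multistart or exact rule, its worst-case ratio on $n\ge4$ nodes lies between $(n-1)/10$ and $84n$.*

*Proof.* Taking $S=K$ in (3) gives

$$w(K,L)\le\omega(K)\qquad\text{whenever }\rho_K\ge\rho_L. \tag{4}$$

A piece has at most $n-1$ neighbors, so $\Lambda\le(n-1)\omega(V)$. Propositions 5 and 7 give the upper bound, and Proposition 3 gives the lower bound. ∎

### 4.3. Pixel grids

The factor $n$ arises when many neighbors charge the same piece in (4). Planarity alone does not prevent this, as the star shows. On a pixel grid, however, we can apply (3) inside squares of side about $\lambda/\rho_K$. These squares have a short perimeter, which limits the total contact between $K$ and its neighbors of smaller $\rho$ within each of them. This leads to the following geometric statement.

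**Proposition 9.** *Let a pixel grid be partitioned into connected pieces. Suppose that nonnegative numbers $\eta_i$ and $\rho_K$ satisfy (3) for all distinct pieces $K,L$ and all $S\subset K$. Then the total weight $\Lambda$ of the edges between pieces satisfies*
$$\Lambda\le4\cdot10^6\Big(\eta(V)+\sum_K\rho_K|K|\Big).$$

*Proof.* See Appendix B. ∎

**Proposition 10.** *For every image on a pixel grid and every $\lambda>0$, ℓ₀-CPs returns $Q(x)\le10^8\kappa\,Q^\star$. Its worst-case ratio over pixel grids with at most $n$ pixels is thus $O(1)$ with the multistart or exact rule, and $\Theta(\log n)$ with the single start rule.*

*Proof.* By Propositions 5, 7 and 9,
$$Q(x)\le f(x)+\Lambda\le(1+21\cdot4\cdot10^6)\,\kappa Q^\star,$$
and here $N=n$. The lower bound is Proposition 6. ∎

## 5. Conclusion

For the squared loss, optimal binary cuts do not give ℓ₀-cut pursuit a constant ratio on general weighted graphs. The best guarantee among its three variants is then linear in the number of nodes. On pixel grids the backward step is decisive: simple merges leave a polynomial gap, while merge-resplit steps leave a logarithmic one. This logarithm is due to the 2-means initialization and disappears with $O(\log n)$ restarts.

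The constants on grids are large and we have not tried to optimize them. We do not claim that the exponent $1/6$ is optimal. Our proof of Proposition 9 uses planarity, so the upper bounds on grids remain open for eight-neighbor and three-dimensional grids.

## Appendix A. Proof of Proposition 5 for the single start rule

Translate $y$ and $x^\star$ so that $\bar y_A=0$. Let $\gamma>0$ be the gain of the optimal 2-means partition of $A$, and let $h>0>h'$ be its means. We compare $\gamma$ first with $\mathrm{Var}(A)$, and then with $F_A+P_A$.

**The gain controls the variance.** By (1), every nonempty $S\subset A$ satisfies $\mu(S)\bar y_S^2\le\gamma$. Hence $|y_i|\le\sqrt\gamma$ on $A$, and for all $\tau>0$,

$$\mu\{i\in A:y_i\ge\tau\}\le\gamma/\tau^2,\qquad \mu\{i\in A:y_i\le-\tau\}\le\gamma/\tau^2. \tag{5}$$

Splitting the following integral at $\sqrt{\gamma/N}$ gives

$$\mathrm{Var}(A)=\int_0^{\sqrt\gamma}2\tau\,\mu\{i\in A:|y_i|\ge\tau\}\,d\tau\le\gamma(1+2\ln N). \tag{6}$$

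**Little mass lies near the threshold.** Put $\Delta=h-h'$, $t=(h+h')/2$ and $J=\{i\in A:|y_i-t|\le\Delta/8\}$. We claim that $\mu(J)\le64\gamma/\Delta^2$.

If $|t|\ge\Delta/4$, this follows from (5) with $\tau=\Delta/8$. Otherwise it follows from
$$\gamma=\mu(A)\,h|h'|=\mu(A)(\Delta^2/4-t^2)\ge\tfrac3{16}\mu(A)\Delta^2 .$$

**Saturation controls the gain.** Giving each node its nearest label has fidelity at most $\mathrm{Var}(A)-\gamma$. Consider instead $B=\{i\in A:x_i^\star>t\}$, which satisfies $w(B,A\setminus B)\le P_A$.

A node that $B$ assigns to the farther label pays an extra $2\mu_i\Delta|y_i-t|$, and satisfies $|y_i-t|\le|y_i-x_i^\star|$. Moreover,
$$2\Delta|y_i-t|\le\begin{cases}\Delta^2/128+128(y_i-t)^2&\text{if }i\in J,\\ 16(y_i-t)^2&\text{if }i\notin J.\end{cases}$$
The extra costs thus sum to at most $\gamma/2+128F_A$. By (2),
$$\mathrm{Var}(A)\le\psi_A(B,h,h')\le\mathrm{Var}(A)-\gamma/2+128F_A+P_A .$$
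Therefore $\gamma\le256(F_A+P_A)$, and (6) concludes the proof. ∎

## Appendix B. Proof of Proposition 9

Dividing $w$, $\eta$ and $\rho$ by $\lambda$, we assume $\lambda=1$. As before, $\omega_i=\eta_i+\rho_K$ for $i\in K$, and (4) holds. Let $\mathrm{Per}(L)=w(L,V\setminus L)$, so that $\sum_L\mathrm{Per}(L)=2\Lambda$.

### B.1. Three facts about the grid

A *contact* is a pair of adjacent pieces. A piece is *spanning* if it contains a complete row or a complete column.

**(G1)** *Each contact can be assigned to one of its two pieces, called its owner, so that no piece owns more than five contacts.*

Contracting the pieces and removing parallel edges gives a simple planar graph. Repeatedly delete a vertex of degree at most five, and assign to it its remaining edges.

**(G2)** *A piece is adjacent to at most two spanning pieces. A nonspanning piece $L$ satisfies $|L|\le\mathrm{Per}(L)^2/4$.*

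Every row meets every column. So if there are several spanning pieces, they all contain columns or they all contain rows. Among any three, the middle one separates the other two, and no fourth piece touches all three. For the second claim, each row and each column that meets $L$ contains a boundary edge of $L$. The numbers of such rows and columns thus have sum at most $\mathrm{Per}(L)$, and their product is at least $|L|$.

**(G3)** *Tile $\mathbb Z^2$ by aligned squares of $r\times r$ pixels, with $r\ge2$. The endpoints of the edges between two pieces $K$ and $L$ lie in at most $4(\mathrm{Per}(L)/r+1)$ tiles.*

Let $U$ be the component of $V\setminus L$ that contains $K$. Both $U$ and $V\setminus U$ are connected, so the edges between them form a minimal edge cut. This cut has at most $\mathrm{Per}(L)$ edges and contains all edges between $K$ and $L$.

A minimal edge cut of a connected plane graph is a cycle of the dual graph [4, Section 4.6]. This cycle visits the outer face at most once. Its edges can therefore be listed so that consecutive ones lie on a common unit square. Any run of at most $r$ consecutive edges spans at most $r$ rows and $r$ columns, and so meets at most four tiles.

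### B.2. Classification of the contacts

Order the pieces by $\rho$, breaking ties arbitrarily. Write each contact as $(K,L)$ with $K$ above $L$, so that $\rho_K\ge\rho_L$, and let $\ell=w(K,L)$ be its length. Put the contact in the first of the following classes that applies.

1. *$K$ owns the contact, or $L$ is spanning.* By (G1), (G2) and (4), these contacts have total length at most $7\omega(V)$.
2. *$\ell\le2\eta(L)$.* These contacts are owned by $L$, so their total length is at most $10\omega(V)$.
3. *$\ell\le\mathrm{Per}(L)/20$.* These are also owned by $L$, so their total length is at most $5\cdot2\Lambda/20=\Lambda/2$.
4. *All remaining contacts.*

### B.3. Contacts of the fourth class

Fix $K$, and let $\mathcal L$ be the set of pieces $L$ such that $(K,L)$ is in class 4. We claim that

$$\sum_{L\in\mathcal L}w(K,L)\le18\cdot21\cdot5280\;\omega(K)+18\sum_{L\in\mathcal L}\eta(L). \tag{7}$$

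Assume that $\mathcal L\ne\varnothing$, and write $\rho=\rho_K$ and $\ell_L=w(K,L)$. If $\rho>\frac12$, the left-hand side is at most $4|K|\le8\omega(K)$. We therefore assume $\rho\le\frac12$.

**Choice of the scale.** For $L\in\mathcal L$, apply (3) with the roles of the two pieces exchanged and $S=L$. By (G2) and the definition of class 4,
$$\ell_L\le\eta(L)+\rho|L|<\tfrac12\ell_L+100\rho\,\ell_L^2 .$$
Hence $\rho>0$, and $r=\lfloor1/\rho\rfloor\ge2$ satisfies
$$\frac1{2r}\le\rho\le\frac1r,\qquad r\le200\,\ell_L\quad\text{for all }L\in\mathcal L .$$

Tile $\mathbb Z^2$ by $r\times r$ squares. For a tile $Z$, let $Z_t$ be the square obtained by adding $t$ pixels on each side, and let $Z'=Z_r$. Every pixel belongs to nine of the squares $Z'$.

**Dense tiles carry half of every contact.** Call $Z$ *dense* if $w(K\cap Z,L)\ge r/1760$ for some $L\in\mathcal L$. By (G3), the contact $(K,L)$ meets at most $4(20\ell_L+r)/r\le880\,\ell_L/r$ tiles. The tiles that are not dense thus carry at most half of it, and

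$$\sum_{L\in\mathcal L}\ell_L\le2\sum_{Z\text{ dense}}\ \sum_{L\in\mathcal L}w(K\cap Z,L). \tag{8}$$

**The total contact in a tile is bounded.** We have $w(K\cap Z,L)\le w(L\cap Z',K)$. Apply (3) to the subset $L\cap Z'$ of $L$, and sum over $L\in\mathcal L$. These pieces are disjoint, at most $12r$ edges leave $Z'$, and $\rho|Z'|\le9r$. Hence

$$\sum_{L\in\mathcal L}w(K\cap Z,L)\le21r+\sum_{L\in\mathcal L}\eta(L\cap Z'). \tag{9}$$

**A dense tile is paid for by $K$.** Let $Z$ be dense. For $t=0,\dots,r-1$, apply (3) to $S=K\cap Z_t$ and to a piece $L$ that makes $Z$ dense. A pixel outside $Z_t$ has at most one neighbor in $Z_t$, so
$$\frac r{1760}\le w(K\cap Z_t,K\setminus Z_t)+\omega(K\cap Z')\le|K\cap(Z_{t+1}\setminus Z_t)|+\omega(K\cap Z').$$
Average over $t$, and use $|K\cap Z'|/r\le2\rho|K\cap Z'|\le2\omega(K\cap Z')$. This gives

$$r\le5280\;\omega(K\cap Z'). \tag{10}$$

Substituting (9) and (10) into (8), with each pixel counted at most nine times, proves (7).

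### B.4. Summation

Contacts of class 4 are owned by their lower piece, so each $L$ belongs to at most five of the families $\mathcal L$. Summing (7) over $K$ and adding the other three classes gives
$$\Lambda\le\tfrac12\Lambda+(7+10+18\cdot21\cdot5280+90)\,\omega(V)\le\tfrac12\Lambda+2\cdot10^6\,\omega(V).$$
Hence $\Lambda\le4\cdot10^6\,\omega(V)$. ∎
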